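\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,float}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Three Points, One Exchange, and the Sharp Vote-Accuracy Bounds of Repeated LLM Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
Two labeled calls per example reveal two moments of a language model's example-level success probability. \citet{Liu2026} proved that the extreme majority-vote accuracies compatible with these moments are attained by laws on at most three points and are matched by quadratic envelopes. We give a short, self-contained proof of this theorem. We start from the best three-point law and divide the objective by the quadratic whose roots are its two outermost support points. A single exchange of support points then produces the envelope. The proof needs no separation theorem, no Carath\'eodory or extreme-point theorem, and no compactness of measures. It covers every feasible moment pair, including the boundary, and every polynomial objective.
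\end{abstract}

\section{Introduction}

Majority voting over repeated calls is a common use of test-time compute \citep{Wang2023}. Its accuracy depends on how the success probability varies across examples, and a validation set with two calls per example identifies only two moments of that distribution. How high or low can the accuracy of a larger vote be, given those two numbers?

The main theorem of \citet[Theorem~4.1]{Liu2026} gives two matching answers. Each extreme is attained by a population with at most three success probabilities. It also equals the expectation of a quadratic that bounds the majority polynomial on the whole unit interval.

The difficulty is that the competing distributions are arbitrary. The proofs known to us reduce the support with one theorem of convex geometry and obtain the quadratic with another. They must then exclude a vertical supporting hyperplane, which requires interior moments and leaves the boundary to a further argument.

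We optimize only over three-point laws. The best of them cannot be improved by trading one support point for a new one, and this fact alone yields a quadratic that lies above the objective and touches it on the support. Integrating the quadratic shows that no other distribution does better. Support reduction, duality and dual attainment therefore follow together. The tools are polynomial division, interpolation at three points, and the existence of a maximum on a closed subset of a cube. The complete proof is Appendix~\ref{app:main}.

\section{Related work}

Self-consistency aggregates sampled answers by voting \citep{Wang2023}. For binary decisions, \citet{Liu2026Structure} describes the possible accuracy curves, and \citet{Liu2026} bounds them from two calls. The statements proved below are due to the latter paper; our contribution is the proof.

Small-support reductions for moment problems go back at least to \citet{Richter1957}. The extreme-point form used by \citet{Liu2026} is from \citet{Winkler1988} and \citet{Pinelis2016}, and \citet{Henrion2026} simplify its proof using the theorems of Minkowski and Carath\'eodory. Sharp dual bounds are classically obtained by separation \citep{Isii1962,Kemperman1968}. The simplest earlier route we know applies a supporting hyperplane and Carath\'eodory's theorem to one convex hull, as in \citet[Theorem~2]{Timpanaro2021}. \citet{Halaseh2026} prove dual attainment under a relative-interior assumption and show that it can fail without one, even for polynomial data on $[0,1]$.

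The ingredients of our argument are also classical. Bounding an expectation by a touching polynomial is the method of Chebyshev and Markov \citep{KarlinStudden1966}. The exchange is the pivot of the simplex method, developed for semi-infinite programs in \citet{Glashoff1983}; \citet{Prekopa1990} relates simplex bases in discrete moment problems to Lagrange interpolation and divided differences. Placing a constant between two families of numbers is familiar from the proof of the Hahn--Banach theorem. Duality proofs by pivoting normally need a device for degenerate bases, such as the lexicographic rule of \citet{Dantzig1955}. What we add is the choice of the two outermost support points, which makes every pivot we need nondegenerate. We have not seen this argument elsewhere. None of the cited results is used in the proofs.

\section{Repeated calls and the two-moment class}

Let $Q\in[0,1]$ be the success probability of a random example, with law $\pi$, and let calls on that example be independent given $Q$. One call is correct with probability $\mu=\E Q$, and two calls are both correct with probability $\nu=\E Q^2$. Since $\operatorname{Var}Q\ge0$ and $Q^2\le Q$,
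\[
0\le\mu\le1,\qquad \mu^2\le\nu\le\mu .
\]
A pair satisfying these inequalities is \emph{feasible}, and it is \emph{interior} if $\mu^2<\nu<\mu$. For a fixed feasible pair, write $\cM$ for the probability laws on $[0,1]$ with these moments and $\cM_3$ for the members of $\cM$ with at most three support points. A \emph{quadratic} is a real polynomial of degree at most two. Its expectation is constant on $\cM$:
\begin{equation}
\int(a+bq+cq^2)\dd\pi(q)=a+b\mu+c\nu\qquad(\pi\in\cM).
\label{eq:constant}
\end{equation}

Given $Q=q$, a majority of $2n+1$ calls is correct with probability
\[
P_n(q)=\sum_{j=n+1}^{2n+1}\binom{2n+1}{j}q^j(1-q)^{2n+1-j}.
\]
For a continuous objective $f$, define
\begin{equation}
L(f)=\inf_{\pi\in\cM}\int f\dd\pi,\qquad U(f)=\sup_{\pi\in\cM}\int f\dd\pi .
\label{eq:extrema}
\end{equation}
The sharp vote-accuracy bounds are $L_n(\mu,\nu)=L(P_n)$ and $U_n(\mu,\nu)=U(P_n)$.

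\section{Sharp vote-accuracy bounds from one exchange}

\subsection{Three-point laws and quadratic envelopes}

The case $f=P_n$ of the following statement is Theorem~4.1 of \citet{Liu2026}. The case $f=P_n-P_m$ gives that paper's bounds on the gain between two budgets.

\begin{theorem}
\label{thm:main}
Let $(\mu,\nu)$ be feasible and let $f$ be a real polynomial. Each extremum in \eqref{eq:extrema} is attained by a law in $\cM_3$. Moreover,
\begin{align*}
L(f)&=\max\{a+b\mu+c\nu:\ a+bq+cq^2\le f(q)\text{ for all }q\in[0,1]\},\\
U(f)&=\min\{a+b\mu+c\nu:\ a+bq+cq^2\ge f(q)\text{ for all }q\in[0,1]\},
\end{align*}
where the maximum and the minimum are attained.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\paragraph{Proof idea: divide at the outermost support points.}
Let $\pi^*$ maximize $\int f\dd\pi$ over $\cM_3$, and let $x\le y$ be its smallest and largest support points. Put $\omega(q)=(q-x)(q-y)$ and write $f=\ell+\omega h$ with $\ell$ affine. The quadratic $\ell+c\omega$ lies above $f$ exactly when
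\[
h\ge c\ \text{ on }(x,y),\qquad h\le c\ \text{ on }[0,1]\setminus[x,y],
\]
so only the number $c$ has to be found. Placing mass $t$ at a new point $u$, and restoring the moments at $x$, $y$ and a point $z$ between them, changes the objective by $t\,\omega(u)\{h(u)-h(z)\}$. If $\pi^*$ has a middle support point $z$, optimality shows that $c=h(z)$ works. If it has none, the move might seem to require removing mass that $z$ does not have. For $u$ outside $[x,y]$, however, the move \emph{adds} mass at $z$. Hence no outside value of $h$ exceeds an inside value, and $c$ fits between them.

\subsection{Three and five votes}

Both situations occur for majority polynomials. For $P_1(q)=3q^2-2q^3$, the quotient $h(q)=3-2(x+y+q)$ is strictly decreasing. Suppose $\nu>\mu^2$, so that $x<y$. A middle support point would minimize $h$ on the open interval $(x,y)$, which is impossible. Also $x=0$, since otherwise the outside value $h(0)$ would exceed the inside values. The moments then force the support $\{0,\nu/\mu\}$. For $-P_1$, the same reasoning gives the support $\{(\mu-\nu)/(1-\mu),1\}$. Evaluating these two laws recovers the closed forms of \citet[Theorem~4.2]{Liu2026}:
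\[
U_1(\mu,\nu)=3\nu-\frac{2\nu^2}{\mu},\qquad
L_1(\mu,\nu)=\nu+\frac{2(\mu-\nu)^2}{1-\mu}.
\]

For five votes, $P_2(q)=q+q(1-q)k(q)$ with $k(q)=(2q-1)\{1+3q(1-q)\}$ \citep[Appendix~D.1]{Liu2026}. On $[0,1]$, the only maximizer of $k$ is $s=1/2+\sqrt7/6<1$. The quadratic $q+k(s)q(1-q)$ thus lies above $P_2$ and meets it only at $0$, $s$ and $1$. The moments determine the weights on three given points, so a law with support $\{0,s,1\}$ is the unique maximizer in its own moment class. Two support points would therefore not suffice.

\subsection{Continuous objectives}

\citet[Appendix~A.4]{Liu2026} also records an extension to continuous objectives away from the boundary. The same exchange proves it.

\begin{proposition}
\label{prop:continuous}
If $(\mu,\nu)$ is interior, the conclusions of Theorem~\ref{thm:main} hold for every continuous $f:[0,1]\to\mathbb R$.
\end{proposition}

Appendix~\ref{app:continuous} gives the two changes required.

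\subsection{Comparison of the proofs}

Table~\ref{tab:comparison} lists what each proof relies on. The earlier proofs invoke general theorems of convexity for the support reduction and for the quadratic, whereas Appendix~\ref{app:main} carries out every step directly. The boundary pairs need no separate construction there: $\nu=\mu^2$ means that $(x,y)$ is empty, and $\nu=\mu\in(0,1)$ means that nothing lies outside $[x,y]$. The convexity arguments do extend to arbitrary finite families of moment functions. Ours uses the order of the interval and the fact that the constraints are the first two moments.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{lYYY}
\toprule
Task & \citet{Liu2026} & Convex-hull proof & This paper\\
\midrule
Optimizer & Weak compactness of a set of measures & Compactness of the convex hull of a space curve & Maximum on a closed subset of $[0,1]^6$\\
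Three points & Extreme-point theorem for moment sets & Carath\'eodory's theorem in the supporting plane & By construction\\
Quadratic & Supporting hyperplane, shown to be nonvertical & Supporting hyperplane, shown to be nonvertical & Division and one exchange\\
Boundary pairs & Separate argument & Separate argument & Included in the choice of $c$\\
\bottomrule
\end{tabularx}
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\end{table}

\section{Conclusion}

The best three-point law supplies its own quadratic envelope. Dividing at its outermost support points leaves one coefficient free, and one exchange shows how to choose it. This proves the sharp two-call bounds on accuracy and gain for every finite voting budget and every feasible moment pair.

\clearpage
\appendix
\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

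We treat $U(f)$; the assertions about $L(f)$ follow on replacing $f$ by $-f$.

\paragraph{Step 1: the best three-point law.}
The laws $\delta_\mu$ and $(1-\mu)\delta_0+\mu\delta_1$ have mean $\mu$ and second moments $\mu^2$ and $\mu$, so some mixture of them lies in $\cM_3$. The locations and weights describing laws in $\cM_3$, with repeated locations and zero weights allowed, thus form a nonempty closed subset of $[0,1]^6$. By continuity, some $\pi^*$ maximizes $\int f\dd\pi$ over $\cM_3$.

Let $x\le y$ be the smallest and largest support points of $\pi^*$. The quadratic $\omega(q)=(q-x)(q-y)$ is negative on $(x,y)$ and positive outside $[x,y]$. Division gives $f=\ell+\omega h$, with $\ell$ affine and $h$ a polynomial.

\paragraph{Step 2: one exchange.}
Let $z\in(x,y)$ be such that $\{x,z,y\}$ contains the support of $\pi^*$, and let $u\in[0,1]\setminus\{x,z,y\}$. We claim that
\begin{equation}
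\omega(u)\{h(u)-h(z)\}\le0\qquad\text{if }\ \pi^*(\{z\})>0\ \text{ or }\ u\notin[x,y].
\label{eq:exchange}
\end{equation}
Lagrange interpolation gives numbers $\alpha,\beta,\gamma$ with $p(u)=\alpha p(x)+\beta p(z)+\gamma p(y)$ for every quadratic $p$. Taking $p=\omega$ shows that $\beta=\omega(u)/\omega(z)$. The signed measure
\[
\pi_t=\pi^*+t\,(\delta_u-\alpha\delta_x-\beta\delta_z-\gamma\delta_y)
\]
gives every quadratic the same integral as $\pi^*$ does, so it has total mass one and moments $(\mu,\nu)$. Its weights at $x,z,y$ are positive for small $t>0$: those at $x$ and $y$ start positive, and the one at $z$ either starts positive or increases, because $u\notin[x,y]$ gives $\beta<0$. These three weights sum to $1-t$, so there is a first $t>0$ at which one of them vanishes. For this $t$ we have $\pi_t\in\cM_3$, and hence
\[
0\ \ge\ \int f\dd\pi_t-\int f\dd\pi^*
=t\{\omega(u)h(u)-\beta\omega(z)h(z)\}
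=t\,\omega(u)\{h(u)-h(z)\}.
\]

\paragraph{Step 3: the envelope.}
We choose $c$ so that the quadratic $r=\ell+c\omega$ satisfies
\begin{equation}
r-f=\omega\cdot(c-h)\ge0\ \text{ on }[0,1],\quad\text{with equality on the support of }\pi^*.
\label{eq:envelope}
\end{equation}
If $\pi^*$ has a support point $z\in(x,y)$, then $c=h(z)$ works by \eqref{eq:exchange}. Otherwise \eqref{eq:exchange} gives $h(u)\le h(z)$ for all $u\in[0,1]\setminus[x,y]$ and all $z\in(x,y)$. Take $c=\inf_{(x,y)}h$, or $c=\max_{[0,1]}h$ if $(x,y)$ is empty. This number is finite because $h$ is a polynomial. Then $h\ge c$ where $\omega<0$, and $h\le c$ at the points of $[0,1]$ where $\omega>0$. Since $\omega$ vanishes on the support, \eqref{eq:envelope} holds.

\medskip
Now let $\pi\in\cM$ be arbitrary, and let $\tilde r$ be any quadratic with $\tilde r\ge f$ on $[0,1]$. By \eqref{eq:constant} and \eqref{eq:envelope},
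\[
\int f\dd\pi\ \le\ \int r\dd\pi\ =\ \int r\dd\pi^*\ =\ \int f\dd\pi^*\ \le\ \int\tilde r\dd\pi^* .
\]
Thus $\pi^*$ attains $U(f)$, the quadratic $r$ attains the dual minimum, and the two values agree. \qed

\subsection{Proof of Proposition~\ref{prop:continuous}}
\label{app:continuous}

The preceding proof uses that $f$ is a polynomial only to define $h$ and to make $c$ finite. Since $\nu>\mu^2$, we now have $x<y$. Let $\ell$ be the affine function agreeing with $f$ at $x$ and $y$. Put $h=(f-\ell)/\omega$ away from these two points and $h(x)=h(y)=0$. Then $f=\ell+\omega h$ on $[0,1]$, and Step~2 is unchanged.

In Step~3, suppose $\pi^*$ has no support point in $(x,y)$. Since $\nu<\mu$, its support is not $\{0,1\}$, so some $u\in[0,1]$ lies outside $[x,y]$. By \eqref{eq:exchange}, $c=\inf_{(x,y)}h\ge h(u)$ is finite. The rest of the proof applies as written. \qed

\begin{thebibliography}{99}

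\bibitem[Dantzig et~al.(1955)]{Dantzig1955}
G.~B. Dantzig, A.~Orden, and P.~Wolfe.
The generalized simplex method for minimizing a linear form under linear inequality restraints.
\emph{Pacific Journal of Mathematics}, 5(2):183--195, 1955.

\bibitem[Glashoff and Gustafson(1983)]{Glashoff1983}
K.~Glashoff and S.-\AA. Gustafson.
\emph{Linear Optimization and Approximation}. Springer, 1983.

\bibitem[Halaseh et~al.(2026)]{Halaseh2026}
S.~Halaseh, V.~Magron, and M.~Skomra.
Duality attainment and strict feasibility of the generalized moment problem and its relaxations.
arXiv:2604.15072, 2026.

\bibitem[Henrion et~al.(2026)]{Henrion2026}
D.~Henrion, M.~Kru\v{z}\'{\i}k, and S.~Weis.
Extreme points and faces in the moment problem.
arXiv:2606.21391, 2026.

\bibitem[Isii(1962)]{Isii1962}
K.~Isii.
On sharpness of Tchebycheff-type inequalities.
\emph{Annals of the Institute of Statistical Mathematics}, 14:185--197, 1962.

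\bibitem[Karlin and Studden(1966)]{KarlinStudden1966}
S.~Karlin and W.~J. Studden.
\emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem[Kemperman(1968)]{Kemperman1968}
J.~H.~B. Kemperman.
The general moment problem, a geometric approach.
\emph{Annals of Mathematical Statistics}, 39(1):93--122, 1968.

\bibitem[Liu(2026a)]{Liu2026}
Y.~Liu.
Two calls, two moments, and the vote-accuracy curve of repeated LLM inference.
arXiv:2605.03379, 2026a.

\bibitem[Liu(2026b)]{Liu2026Structure}
Y.~Liu.
When can voting help, hurt, or change course? Exact structure of binary test-time aggregation.
arXiv:2605.05592, 2026b.

\bibitem[Pinelis(2016)]{Pinelis2016}
I.~Pinelis.
On the extreme points of moments sets.
\emph{Mathematical Methods of Operations Research}, 83:325--349, 2016.

\bibitem[Pr\'ekopa(1990)]{Prekopa1990}
A.~Pr\'ekopa.
The discrete moment problem and linear programming.
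\emph{Discrete Applied Mathematics}, 27:235--254, 1990.

\bibitem[Richter(1957)]{Richter1957}
H.~Richter.
Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten.
\emph{Bl\"atter der Deutschen Gesellschaft f\"ur Versicherungsmathematik}, 3:147--162, 1957.

\bibitem[Timpanaro(2021)]{Timpanaro2021}
A.~M. Timpanaro.
A convex analysis approach to tight expectation inequalities.
arXiv:2102.12352, 2021.

\bibitem[Wang et~al.(2023)]{Wang2023}
X.~Wang, J.~Wei, D.~Schuurmans, Q.~Le, E.~Chi, S.~Narang, A.~Chowdhery, and D.~Zhou.
Self-consistency improves chain of thought reasoning in language models.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Winkler(1988)]{Winkler1988}
G.~Winkler.
Extreme points of moment sets.
\emph{Mathematics of Operations Research}, 13(4):581--587, 1988.

\end{thebibliography}

\end{document}
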